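# Counterfactual Tensor Generation under Unknown Heavy-Tailed Noise: Minimax Learning and Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decisions about an intervention often turn on the joint distribution of the outcomes that would have occurred without it. Kong et al. (2026) learn this distribution in a Tucker factor model with Gaussian noise, where estimating the loadings costs the largest mode dimension $p_{\max}$ instead of the number of entries $p$. We determine the cost when the noise law is unknown and possibly heavy tailed. Suppose the noise has $q$ moments and its square-root density has $s$ square-integrable derivatives. Then $p_{\max}+p^{1/(2s)+1/q}$ training tensors are necessary and sufficient, up to a logarithm. For bounded unimodal noise the answer is $p_{\max}+\sqrt p$, however heavy its polynomial tails. One estimator attains all the corresponding minimax rates. It never learns the law of the latent core, and the core dimension enters no exponent. Under bounded variance and Fisher information the requirement is $p$, so the gain from Tucker structure disappears. This barrier already applies to one conditionally valid prediction interval for the average missing outcome, even when the loadings and the core law are known. For strong factors, bounded Fisher information and $q>2$, a polynomial-time generator reaches the threshold with no logarithmic loss.

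## 1. Introduction

A manager who evaluates a pricing policy wants to know how likely it is that demand would have exceeded capacity without it. This probability depends on many unobserved control outcomes at once, and on their tails. Computing it requires their joint distribution given the control outcomes that were observed.

Kong et al. (2026) formulate this task for tensors. They observe $n$ complete tensors from a Tucker factor model and learn the conditional law of the entries hidden by a treatment mask. The law of the $r$-dimensional latent core is nonparametric, and the idiosyncratic noise is Gaussian. Gaussianity supplies the sufficient statistic on which their dimension reduction rests. They single out heavy-tailed outcomes as an important open direction.

The noise law matters more for this task than for point imputation, because an error in it is repeated at every missing entry. If a fixed fraction of the $p$ entries is missing, the noise density must be learned to Hellinger accuracy $p^{-1/2}$. Moreover, the noise is never observed. Residuals are blurred by the error in the fitted core, which is also of order $p^{-1/2}$ and does not shrink with $n$.

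We solve the resulting minimax problem. The table gives the number of training tensors needed for a fixed small error, up to logarithms.

| Noise law | Training tensors | Status |
|---|---|---|
| Gaussian, Student or Pareto, with the family not supplied | $p_{\max}$ | sufficient |
| Bounded and unimodal, with any polynomial tail | $p_{\max}+\sqrt p$ | necessary and sufficient |
| $q$ moments and $s$ derivatives | $p_{\max}+p^{1/(2s)+1/q}$ | necessary and sufficient |
| Bounded variance and Fisher information | $p$ | necessary and sufficient |

The roles of the two distributions in the model are thus reversed. The $r$-dimensional core law need not be learned at all, while the one-dimensional noise law can bring back the product of the mode dimensions.

### 1.1. Contributions

First, we prove an oracle inequality that imposes no smoothness, symmetry or moment condition on the noise density (Theorem 3.1). For Gaussian noise it gives squared Hellinger risk $p_{\max}/n+p^{-\beta}$ up to logarithms, where $\beta$ is the factor strength. By comparison, the relative-entropy bound of Kong et al. contains the term $n^{-5/(3r+15)}$ and concerns an early-stopped law. Our regularity condition on the core is bounded Fisher information; theirs is a Lipschitz core regression.

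Second, we prove matching lower bounds for masks that hide a fixed fraction of the entries (Theorem 4.1). They identify the noise classes for which the dependence on $p_{\max}$ survives.

Third, we show that the obstacle is not an artifact of asking for the whole joint law. For unimodal noise, and for noise with bounded Fisher information and $q\ge2$, the same power of $p$ is needed for conditional coverage of a single average (Theorem 4.2).

Finally, we give a polynomial-time generator that removes the blur in the residuals and reaches the exact threshold (Theorem 4.3).

### 1.2. Related Literature

**Causal panels and counterfactual distributions.** Matrix completion and nearest-neighbor methods estimate mean control outcomes (Athey et al. 2021, Agarwal et al. 2026). Rodriguez-Deniz and Blei (2026) recover cellwise distributions within exponential families. We study the joint conditional target of Kong et al. (2026). Their analysis, like that of diffusion factor models (Chen et al. 2025), takes the noise to be Gaussian.

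**Factor models with heavy tails.** He et al. (2022) and Auddy and Yuan (2022) estimate low-rank structure under heavy-tailed errors. There the noise law is a nuisance, whereas a generator has to reproduce it. Efromovich (2005) estimates error densities from regression residuals. In our problem each tensor has its own core, an incidental parameter in the sense of Neyman and Scott (1948).

**Adaptive estimation and conditional coverage.** Location can be estimated efficiently without knowing a symmetric error density (Stone 1975), but not uniformly (Klaassen 1979). Gupta et al. (2023) and Compton and Valiant (2025) give finite-sample results on this gap. The idea of hiding information in fine features of a density comes from this literature. Theorem 4.2 uses it to find how much auxiliary data conditional prediction requires. Distribution-free conditional coverage is known to be unattainable (Lei and Wasserman 2014, Barber et al. 2021). Our bound holds when a single univariate density is unknown, and it has a matching upper bound.

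**Statistical tools.** Flat-prior prediction in location models is classical (Pitman 1939, Liang and Barron 2004). Our selection rule is a $\rho$-estimator (Baraud and Birgé 2018); see Sart (2017) for conditional densities. We also use Assouad's method (Tsybakov 2009) and deconvolution kernels (Stefanski and Carroll 1990).

**Organization.** Section 2 collects preliminaries. Section 3 constructs the estimator. Section 4 treats minimax rates, prediction intervals and computation, and Section 5 concludes. Proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_F$ for the Frobenius norm. Put $N=np$. The tensor order and ranks are fixed. Constants $c,C>0$ depend only on them and on the class parameters.

## 2. Conditional Generators: Preliminaries

### 2.1. Hellinger Loss

Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le2$. The metric $H$ dominates total variation. Its square is jointly convex, contracts under Markov kernels, and satisfies
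$$
\tfrac12\min\Big\{1,\sum_jH^2(P_j,Q_j)\Big\}\le H^2\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)\le\sum_jH^2(P_j,Q_j).\tag{2.1}
$$

Let $X\sim P$ be the tensor of control outcomes. A fixed mask splits its entries into a treated region $\mathcal T$, of size $p_{\mathcal T}$, and an observed region $\mathcal C$. A *generator* is a conditional density $K(x_{\mathcal T}\mid x_{\mathcal C})$. Its loss is
$$
\mathcal R(K)=\mathbb E\,H^2\{P(\cdot\mid X_{\mathcal C}),K(\cdot\mid X_{\mathcal C})\}=H^2(P,P_{\mathcal C}\otimes K).
$$

### 2.2. Selection by Masked Training

Let $X^{(1)},\dots,X^{(n)}$ be independent draws from $P$. Take a finite list of generators with weights $\Delta(K)\ge0$ such that $\sum_Ke^{-\Delta(K)}\le1$. With $0/0=0$, define
$$
T(K,K')=\sum_{i=1}^n\frac{\sqrt{K'}-\sqrt K}{\sqrt{K'}+\sqrt K}\big(X^{(i)}_{\mathcal T}\mid X^{(i)}_{\mathcal C}\big).
$$
Let $\widehat K$ minimize
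$$
\Upsilon(K)=\max_{K'}\{T(K,K')-17\Delta(K')\}+17\Delta(K).\tag{2.2}
$$

**Lemma 2.1 (Selection).** *For every $P$ with a density, $\ \mathbb E\,\mathcal R(\widehat K)\le C\min_K\{\mathcal R(K)+(1+\Delta(K))/n\}$.*

This is the $\rho$-estimation bound, and the Appendix includes its short proof. What matters here is that the rule needs no model for the law of $X_{\mathcal C}$.

## 3. Learning the Missing Outcomes under Unknown Noise

### 3.1. Model and Training Sample

Let $X\in\mathbb R^{p_1\times\cdots\times p_D}$, with $p=\prod_dp_d$ and $p_{\max}=\max_dp_d$. For $\beta\in[0,1]$, assume
$$
X=p^{\beta/2}F\times_1A_1\cdots\times_DA_D+E,\qquad A_d^\top A_d=I_{r_d}.
$$
Write $f=\operatorname{vec}(F)\in\mathbb R^r$, and let $a_j^\top$ be the rows of $A=A_D\otimes\cdots\otimes A_1$. For $j=(j_1,\dots,j_D)$, the entries are
$$
X_j=p^{\beta/2}a_j^\top f+\sigma_j\varepsilon_j,\qquad\sigma_j=\prod_d\sigma_{d,j_d}.\tag{3.1}
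$$
The core has density $\pi$. The $\varepsilon_j$ are independent of the core and of each other, with common density $\psi$. Both $\pi$ and $\theta=(A,\sigma,\psi)$ are unknown, and $P_{\theta,\pi}$ denotes the law of $X$. Gaussian $\psi$ gives the model of Kong et al. after rescaling.

**Assumption 3.1.** *For a fixed integer $L\ge3$:*

1. *$\max_j|a_j|^2\le L/p$ and $\Gamma:=\sum_{j\in\mathcal C}a_ja_j^\top\succeq I_r/L$;*
2. *every $\sigma_{d,i}$ lies in $[1/L,L]$;*
3. *$\|\nabla\sqrt\pi\|\le L$ and $\mathbb E|f|^{1/L}\le L$;*
4. *$\mathbb P(|\varepsilon|>L)\le1/20$.*

The first condition says that the loadings are spread out and that the observed region sees every core direction. The third bounds the Fisher information of the core and allows it heavy tails. The fourth only fixes the scale of the noise.

### 3.2. Eliminating the Core Distribution

Define a generator $K_\theta$ in two steps. First draw $f$ from the *flat posterior*, whose density is proportional to
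$$
\prod_{j\in\mathcal C}\psi\{(X_j-p^{\beta/2}a_j^\top f)/\sigma_j\}.
$$
Then draw $X_{\mathcal T}$ from (3.1). If the flat posterior cannot be normalized, use a fixed density for $X_{\mathcal T}$. This generator depends on neither $\pi$ nor $\beta$, and it depends on $A$ only through its column space.

**Proposition 3.1 (Core-free generation).** *Let $P=P_{\theta,\pi}$ satisfy Assumption 3.1. Let $\theta'$ satisfy it as well, with $1/10$ allowed in condition 4. Then*
$$
\mathcal R(K_{\theta'})^{1/2}\le2H(P_{\theta,\pi},P_{\theta',\pi})+Cp^{-\beta/2}.
$$

The observed entries locate the core to within $p^{-\beta/2}$, and on that scale $\pi$ is nearly flat. Translation invariance takes the place of the Gaussian sufficient statistic.

### 3.3. Estimation and Generation

Let $\mathcal P_k$ consist of the piecewise polynomials that vanish outside $[-N^L,N^L]$, have breakpoints in $N^{-L}\mathbb Z$, and have at most $k$ coefficients in total. Put
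$$
e_k(\psi)=\inf_{u\in\mathcal P_k}\|\sqrt\psi-u\|^2.
$$

For each $k\le n$, take an $N^{-1}$-net $\mathcal U_k$ of the unit-norm elements of $\mathcal P_k$. Also take an entrywise $N^{-C_0}$-net of the admissible mode loadings and scales, where $C_0$ is a large constant. Both nets consist of points of the sets that they cover.

The candidates of level $k$ are the generators $K_{(A',\sigma',u^2)}$ with $u\in\mathcal U_k$ and $(A',\sigma')$ in the second net. Their weight is $k$ plus the logarithm of their number. The estimator $\widehat K$ is selected from all levels by (2.2).

### 3.4. A Guarantee for Every Noise Density

**Theorem 3.1 (Oracle inequality).** *Under Assumption 3.1,*
$$
\mathbb E\,\mathcal R(\widehat K)\le C\Big[p^{-\beta}+\min_{1\le k\le n}\Big\{p\,e_k(\psi)+\frac{(p_{\max}+k)\log N}{n}\Big\}\Big].
$$
*In particular, for a fixed Gaussian law, or a fixed Student or Pareto law with tail index at least $1/L$, the risk is $O\{p^{-\beta}+(p_{\max}+\log^2N)(\log N)/n\}$.*

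The second statement covers Cauchy noise and densities with a jump. Tail weight alone is therefore harmless. The cost comes from the number of features needed to describe $\psi$ to accuracy $p^{-1/2}$.

**Remark 3.1 (Selection on the latent core).** Suppose treated units have another core density $\pi'\le L\pi$ that satisfies condition 3. The same bound holds for them. Indeed, $K_\theta$ has loss $O(p^{-\beta})$ under both laws. The mean squared distance between $K_\theta$ and $\widehat K$ grows by at most the factor $L$ when $\pi'$ replaces $\pi$.

## 4. Limits of Counterfactual Distribution Recovery

### 4.1. Recovery of the Missing-Outcome Distribution

Fix $q>0$. Among densities that satisfy condition 4 and $\mathbb E|\varepsilon|^q\le L$, consider two classes, each with an exponent $\zeta$.

- For an integer $s\ge1$, the class $\Psi_{s,q}$ requires the first $s$ weak derivatives of $\sqrt\psi$ to have $L^2$ norm at most $L$. Its exponent is $\zeta=1/(2s)+1/q$. The case $s=1$ is bounded Fisher information.
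- The class $\Psi^{\rm uni}_q$ requires $\psi$ to be unimodal and bounded by $L$. Its exponent is $\zeta=1/2$.

Throughout this section $L$ is large enough in terms of $r$, $s$ and $q$, and $p_{\mathcal T}\ge p/L$. We assume that some loadings satisfy condition 1 with $L/2$ in place of $L$.

**Theorem 4.1 (Minimax rate).** *Let $\Psi$ be either class, and set*
$$
\mathfrak r=\frac{p_{\max}}n+\Big(\frac{p^{\zeta}}n\Big)^{1/(1+\zeta)}.
$$
*For all sufficiently large $p$ and all $n\ge1$,*
$$
c\min\{1,\mathfrak r\}\le\inf_{\widetilde K}\sup_{\theta,\pi}\mathbb E\,\mathcal R(\widetilde K)\le C\{\mathfrak r\log N+p^{-\beta}\}.
$$
*The infimum is over all estimators, and the supremum is over Assumption 3.1 with $\psi\in\Psi$. The estimator $\widehat K$ attains the upper bound without knowing the class.*

The bounds match up to one logarithm whenever $p^{-\beta}\lesssim\mathfrak r$, and in particular for all $n\le p_{\max}p^\beta$. For every $\beta>0$ they give the last three rows of the table in Section 1.

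The exponent has a simple reading. Among $p$ draws, values as large as $p^{1/q}$ occur, and features of width $p^{-1/(2s)}$ can affect the joint law. There is room for $p^\zeta$ such features. For balanced tensors, where $p_{\max}\asymp p^{1/D}$, an unknown noise law leaves the required power of $p$ unchanged exactly when $\zeta\le1/D$. Unimodality is enough for matrices, but not for tensors of order three.

### 4.2. Counterfactual Prediction Intervals

**Corollary 4.1 (Events and intervals).** *Let $B=\mathbb E\,\mathcal R(\widehat K)$. Then*
$$
\mathbb E\sup_{S}\Big\{\sqrt{P(S\mid X_{\mathcal C})}-\sqrt{\widehat K(S\mid X_{\mathcal C})}\Big\}^2\le B.
$$
*For $n_e$ independent analysis tensors, consider any nonzero weighted sum of their missing outcomes. The generated central $(1-\alpha)$ interval for it has conditional coverage within $\sqrt{n_eB}$ of $1-\alpha$ in mean absolute error.*

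The first bound gives relative accuracy for all events of probability well above $B$ at once.

One might hope that an average is much easier than the joint law, because averaging should erase the shape of the noise. It does so in the treated region. In the observed region, however, fine features of $\psi$ carry information about the core, and they move the center of the conditional law. Put
$$
U=p_{\mathcal T}^{-1}\sum_{j\in\mathcal T}X_j,\qquad\bar a=p_{\mathcal T}^{-1}\sum_{j\in\mathcal T}a_j.
$$
Subtracting an interval for $U$ from the observed treated average gives an interval for the sample average treatment effect.

**Theorem 4.2 (Lower bound for one interval).** *Let $\beta=1$ and $\sigma_j=1$. Take any sequence of loadings and core densities that satisfy Assumption 3.1 and $\sqrt p\,|\bar a|\ge1/L$. Let $\Psi$ be $\Psi^{\rm uni}_q$, or $\Psi_{1,q}$ with $q\ge2$. Fix $\alpha\in(0,1)$. If $n=o(p^\zeta)$, then*
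$$
\liminf_{p\to\infty}\ \inf_{\widehat I}\ \sup_{\psi\in\Psi}\ \mathbb E\Big|\mathbb P\big(U\in\widehat I\mid X_{\mathcal C},X^{(1)},\dots,X^{(n)}\big)-(1-\alpha)\Big|>0.
$$
*The interval $\widehat I$ may depend on the training sample, on $X_{\mathcal C}$, and on the true $A$ and $\pi$.*

This is the coverage criterion of Kong et al. (2026, Corollary 4.2). The condition on $\bar a$ says that the average loads on some factor. For balanced tensors with $D\ge2$, Corollary 4.1 matches the theorem up to a logarithm. In these classes, one valid interval costs as much as the entire joint distribution.

### 4.3. Recovery in Polynomial Time

The estimator $\widehat K$ uses exhaustive search. We now construct an efficient one for $\beta=1$ and $\sigma_j=1$. Reserve one training tensor, split the rest into two halves, and fix $\tau\in(0,1)$.

1. **Loadings.** From the first half, form the Gram matrix of each mode, replacing every $X_j^2$ on its diagonal by $\min(X_j^2,p)$. Let $\widehat A_d$ contain its top $r_d$ eigenvectors. Define $\widehat A$, $\widehat a_j$ and $\widehat\Gamma$ accordingly. From the reserved tensor compute $\widehat v=|(I-\widehat A\widehat A^\top)\operatorname{vec}X|^2/p$.

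2. **Residuals.** For each tensor in the second half, fit the core by least squares on $\mathcal C$ and record the residuals on $\mathcal T$. Put $\delta^2=V/p$ for a large constant $V$. Add to residual $j$ independent centered Gaussian noise of variance $(\delta^2-\widehat v\,\widehat a_j^\top\widehat\Gamma^{-1}\widehat a_j)_+$. Call the results $y_1,\dots,y_{N'}$.

3. **Deconvolution.** Fix an even Schwartz function $\varrho$ with integral one and compactly supported Fourier transform. Let the Schwartz function $\Xi$ solve $\Xi*\varphi=\tau^{-1}\varrho(\cdot/\tau)$, where $\varphi$ is the standard normal density. Set
$$
\widetilde\psi(x)=\frac1{N'\delta}\sum_{l=1}^{N'}\Xi\Big(\frac{x-y_l}\delta\Big).
$$

4. **Generation.** Restrict $\widetilde\psi_+$ to $|x|\le(p/\tau^2)^{1/q}$, normalize it, and average it over bins of width $\tau\delta$. Call the result $\widehat\psi$, and output $\widetilde K_\tau=K_{(\widehat A,1,\widehat\psi)}$.

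Step 2 makes the blur caused by the fitted core approximately $\mathcal N(0,\delta^2)$ at every entry. Step 3 reduces its scale to $\tau\delta$.

**Theorem 4.3 (Efficient generation at the threshold).** *Let Assumption 3.1 hold with $\beta=1$ and $\sigma_j=1$. Suppose that $\psi\in\Psi_{1,q}$ has mean zero, $q>2$, $\mathbb Eff^\top\succeq I_r/L$ and $\mathbb E|f|^{10}\le L$. If $p\to\infty$ and $n/(p_{\max}+p^{1/2+1/q})\to\infty$, then*
$$
\limsup\ \sup_{\theta,\pi}\mathbb E\,\mathcal R(\widetilde K_\tau)\le C\tau^2.
$$
*For fixed $\tau$, fitting and sampling take a number of real-arithmetic operations polynomial in $n$ and $p$.*

The laws used for the noise term of the lower bound in Theorem 4.1 satisfy these conditions. Letting $\tau$ decrease slowly therefore gives an exact threshold for balanced tensors with $D\ge2$. Uniformly consistent recovery is possible if and only if $n/p^{1/2+1/q}\to\infty$, and it is then possible in polynomial time.

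## 5. Conclusion

Counterfactual distributions can be learned in Tucker factor models without Gaussian noise and without learning the core law. The price is set by the complexity of the noise density at accuracy $p^{-1/2}$. It is logarithmic for standard heavy-tailed families, $\sqrt p$ under unimodality, and $p$ under bounded variance and Fisher information.

Several questions remain open. We have not shown that the term $p^{-\beta}$ is necessary. Our efficient generator does not cover weak factors, unknown scales, infinite variance or discontinuous densities. All our results also assume that the entries are independent given the core.

## References

Agarwal A, Dahleh M, Shah D, Shen D (2026) Synthetic nearest neighbors: Extending synthetic controls for matrix completion with missing not at random data. arXiv:2609.13586.

Athey S, Bayati M, Doudchenko N, Imbens G, Khosravi K (2021) Matrix completion methods for causal panel data models. *J. Amer. Statist. Assoc.* 116.

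Auddy A, Yuan M (2022) On estimating rank-one spiked tensors in the presence of heavy tailed errors. *IEEE Trans. Inform. Theory* 68.

Baraud Y, Birgé L (2018) Rho-estimators revisited: General theory and applications. *Ann. Statist.* 46.

Barber RF, Candès EJ, Ramdas A, Tibshirani RJ (2021) The limits of distribution-free conditional predictive inference. *Inform. Inference* 10.

Chen M, Xu R, Xu Y, Zhang R (2025) Diffusion factor models: Generating high-dimensional returns with factor structure. Preprint.

Compton S, Valiant G (2025) Attainability of two-point testing rates for finite-sample location estimation. Preprint.

Efromovich S (2005) Estimation of the density of regression errors. *Ann. Statist.* 33.

Gupta S, Lee JCH, Price E (2023) Finite-sample symmetric mean estimation with Fisher information rate. *Proc. COLT*.

He Y, Kong X, Yu L, Zhang X (2022) Large-dimensional factor analysis without moment constraints. *J. Bus. Econom. Statist.* 40.

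Klaassen CAJ (1979) Nonuniformity of the convergence of location estimators. *Proc. Second Prague Sympos. Asymptotic Statistics*.

Kong X, Li Z, Mao J, Wu B (2026) Conditional tensor diffusion: Distributional counterfactual learning and inference. arXiv:2609.25924.

Lei J, Wasserman L (2014) Distribution-free prediction bands for non-parametric regression. *J. Roy. Statist. Soc. B* 76.

Liang F, Barron A (2004) Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory* 50.

Neyman J, Scott EL (1948) Consistent estimates based on partially consistent observations. *Econometrica* 16.

Pitman EJG (1939) The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Rodriguez-Deniz H, Blei DM (2026) Exponential family synthetic controls. arXiv:2609.23970.

Sart M (2017) Estimating the conditional density by histogram type estimators and model selection. *ESAIM Probab. Statist.* 21.

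Stefanski LA, Carroll RJ (1990) Deconvoluting kernel density estimators. *Statistics* 21.

Stone CJ (1975) Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

van der Vaart AW (1998) *Asymptotic Statistics*. Cambridge University Press.

Yu Y, Wang T, Samworth RJ (2015) A useful variant of the Davis–Kahan theorem for statisticians. *Biometrika* 102.

# Appendix: Technical Proofs

## EC.1. Proof of Lemma 2.1

Fix $K$ and $K'$. Let $w^2,u^2,v^2$ be the densities of $P$, $P_{\mathcal C}\otimes K$ and $P_{\mathcal C}\otimes K'$. Put $x=\|w-u\|$, $y=\|w-v\|$ and $d=w-(u+v)/2$. Each summand of $T(K,K')$ is $t=(v-u)/(v+u)\in[-1,1]$. Expanding $w^2$ gives
$$
\mathbb Et=\tfrac14\int(v^2-u^2)+\int(v-u)d+\int td^2\le\frac{x^2-y^2}2+\frac{(x+y)^2}4\le\frac54x^2-\frac18y^2.
$$
Also $(\mathbb Et^2)^{1/2}\le\|v-u\|/2+\|d\|\le x+y$.

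By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ all pairs satisfy
$$
T(K,K')\le2n\mathcal R(K)-\tfrac n{16}\mathcal R(K')+17\{\Delta(K)+\Delta(K')+z\}.
$$
On this event fix $K$ and put $B=2n\mathcal R(K)+34\Delta(K)+17z$. Then $\Upsilon(K)\le B$. Since $T$ is antisymmetric,
$$
\Upsilon(\widehat K)\ge-T(K,\widehat K)-17\Delta(K)+17\Delta(\widehat K)\ge\tfrac n{16}\mathcal R(\widehat K)-B.
$$
Hence $n\mathcal R(\widehat K)\le32B$. Integrating over $z$ proves the lemma. $\square$

## EC.2. Proof of Proposition 3.1

In Steps 1 and 2 we work under $P_{\theta',\pi}$ and omit the primes.

*Step 1: an equivariant estimator of the core.* Put $b_j=p^{\beta/2}a_j/\sigma_j$. Then $|b_j|\le C$, $\sum_j|b_j|^2\le Cp^\beta$ and $\sum_{\mathcal C}b_jb_j^\top\succeq cp^\beta I$.

Let $h$ be the Huber loss whose derivative clips its argument to $[-4L,4L]$. The map $m\mapsto\mathbb Eh'(\varepsilon-m)$ is continuous. At $m=2L$ it is at most $-0.9L+0.4L<0$, and at $m=-2L$ it is likewise positive. Let $m\in[-2L,2L]$ be a root.

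Let $\widehat f$ be the lexicographically smallest minimizer of $\sum_{\mathcal C}h(X_j/\sigma_j-m-b_j^\top f)$. It is translation equivariant. Define
$$
S=\sum_{\mathcal C}h'(\varepsilon_j-m)b_j,\qquad Q=\sum_{\mathcal C}\mathbf 1\{|\varepsilon_j|\le L\}b_jb_j^\top.
$$
We have $\mathbb E|S|^2\le Cp^\beta$ and $\mathbb E\|Q-\mathbb EQ\|_F^2\le Cp^\beta$. By Chebyshev's inequality, $Q\succeq2c_1p^\beta I$ for a constant $c_1>0$, except with probability $Cp^{-\beta}$.

Choose a constant $v_0$ with $v_0\max_j|b_j|\le L$. On the ball of radius $v_0$ around the true core, the terms with $|\varepsilon_j|\le L$ are quadratic and the others are convex. A displacement $v$ in this ball therefore changes the objective by at least $-S^\top v+c_1p^\beta|v|^2$. By convexity, $|\widehat f-f|\le|S|/(c_1p^\beta)$ whenever this bound is below $v_0$. It follows that
$$
\mathbb E\min\{1,|\widehat f-f|^2\}\le Cp^{-\beta}.\tag{EC.1}
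$$

*Step 2: the flat posterior.* The vector $X_{\mathcal C}$ is in linear bijection with its least-squares residual $z$ and its least-squares estimate $u=f+\xi$. The pair $(z,\xi)$ is independent of $f$. Let $G_z$ be the conditional density of $\xi$ given $z$. The flat posterior is then $f\mapsto G_z(u-f)$.

Given $z$, the true density of $(u,\xi)$ is $\pi(u-\xi)G_z(\xi)$. If the core is redrawn from the flat posterior, this density becomes
$$
G_z(\xi)\int\pi(u-\xi')G_z(\xi')\,d\xi'.
$$
By convexity, the squared Hellinger distance between the two joint laws is at most
$$
\mathbb E\|\sqrt\pi(\cdot-\xi)-\sqrt\pi(\cdot-\xi')\|^2\le\mathbb E\min\{2,L^2|\xi-\xi'|^2\},
$$
where $\xi$ and $\xi'$ are independent draws from $G_z$.

Equivariance gives $\widehat f-f=\xi+t(z)$ for some function $t$. Thus $\xi-\xi'$ is the difference of two variables, each distributed as $\widehat f-f$. By (EC.1),
$$
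\mathbb E\min\{1,|\xi-\xi'|^2\}\le Cp^{-\beta}.\tag{EC.2}
$$
The true and flat posteriors are therefore within $Cp^{-\beta}$ in expected squared Hellinger distance. Drawing $X_{\mathcal T}$ from the core cannot increase this distance.

*Step 3: change of parameter.* Put $P'=P_{\theta',\pi}$. The triangle inequality gives
$$
H(P,P_{\mathcal C}\otimes K_{\theta'})\le H(P,P')+H(P',P'_{\mathcal C}\otimes K_{\theta'})+H(P'_{\mathcal C},P_{\mathcal C}).
$$
Step 2 bounds the middle term by $Cp^{-\beta/2}$, and the last term is at most the first. $\square$

## EC.3. Proof of Theorem 3.1 and Corollary 4.1

There are at most $N^{Ck}$ choices of breakpoints and degrees in $\mathcal P_k$. Each gives a linear space of dimension at most $k$, so we can take $|\mathcal U_k|\le N^{Ck}$. The loadings and scales have $O(p_{\max})$ bounded coordinates. A candidate of level $k$ thus has weight at most $C(p_{\max}+k)\log N$.

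Fix $k$. Since the loss is at most 2, we may assume that $p\,e_k(\psi)\le1$ and that $p$ is large. Normalizing an approximation to a unit vector at most doubles its error. Hence some $u\in\mathcal U_k$ satisfies
$$
H(\psi,u^2)\le2\sqrt{e_k(\psi)}+2/N.
$$
In particular, $u^2$ satisfies condition 4 with $1/10$. By (2.1), replacing $\psi$ with $u^2$ moves the tensor law by at most $Cp\{e_k(\psi)+N^{-2}\}$ in $H^2$.

Next round the loadings and scales. The Markov and Nikolskii inequalities for polynomials show that $u^2$ has supremum and total variation at most $N^C$. Its support lies in $[-N^L,N^L]$. On $\{|f|\le N^L\}$, rounding therefore changes the conditional density of each entry by at most $N^{-2}$ in $L^1$, provided $C_0$ is large. The complementary event has probability at most $L/N$. Rounding thus costs at most $C/N$ in $H^2$. Proposition 3.1 and Lemma 2.1 now give the oracle inequality.

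For the three named families, the mass outside $[-N^L,N^L]$ is $O(1/N)$. Divide the remaining support into $O(\log N)$ dyadic intervals and a central interval. On each of them, $\sqrt\psi$ has a bounded analytic extension to a Bernstein ellipse of fixed shape. Polynomials of degree $O(\log N)$ therefore give total squared error $O(1/N)$. Moving the Pareto jump to the grid costs $O(N^{-L})$. Hence $e_k=O(1/N)$ for some $k=O(\log^2N)$. If this $k$ exceeds $n$, the claimed bound is trivial.

The first part of Corollary 4.1 is contraction of $H$ under the indicator of $S$. For the second, (2.1) bounds the expected total variation between the two product conditional laws by $\sqrt{n_eB}$. The generated sum has a continuous law, so it gives the interval probability exactly $1-\alpha$. $\square$

## EC.4. Proof of Theorem 4.1

*Step 1: upper bound.* We claim that $e_k(\psi)\le Ck^{-1/\zeta}$ for $k\le n$.

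For $\Psi_{s,q}$, approximate $\sqrt\psi$ by Taylor polynomials of degree $s-1$ on intervals of width $b$ covering $[-R,R]$. This uses $O(R/b)$ coefficients and has squared error $O(b^{2s}+R^{-q})$. Take $b^{2s}\asymp R^{-q}\asymp k^{-1/\zeta}$.

For $\Psi^{\rm uni}_q$, condition 4 forces $\psi\ge c$ somewhere in $[-L,L]$, so the mode is bounded. Monotonicity and the moment bound then give $\psi(x)\le C(1+|x|)^{-1-q}$. On the shell $1+|x|\in[2^l,2^{l+1})$, round $\sqrt\psi$ to $k_l=\lceil k2^{-lq/4}\rceil$ equally spaced levels. By unimodality this creates $O(k_l)$ pieces, with squared error $O(2^{-lq}/k_l^2)$. Discard the shells with $2^{lq}>k^2$. In total there are $O(k)$ pieces and the squared error is $O(k^{-2})$. Moving breakpoints to the grid adds $O(kN^{-L})$. This proves the claim.

If $n\ge p^\zeta$, use $k=\lfloor N^{\zeta/(1+\zeta)}\rfloor\le n$ in Theorem 3.1. Otherwise the upper bound is trivial.

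*Step 2: reduction to a product law.* Let mode 1 be the longest, and let the core be standard normal. Start from loadings that satisfy condition 1 with $L/2$. Set to zero the $\lfloor p_1/L^2\rfloor$ rows of $A_1$ whose slices contain the most treated entries. This lowers $A^\top A$ and $\Gamma$ by at most $I/(2L)$. After $A_1$ is orthonormalized again, condition 1 holds with $L$.

The loadings now vanish on a set $\mathcal T_0\subseteq\mathcal T$ with $|\mathcal T_0|\ge cp$. The conditional law $Q$ of $X_{\mathcal T_0}$ is a product of noise laws and does not depend on $X_{\mathcal C}$. By marginalization, any generator yields an estimator of $Q$, based on at most $n+1$ tensors, with no larger risk.

Suppose a family indexed by $\omega\in\{\pm1\}^M$ has the following two properties. Neighboring members have laws of $n+1$ tensors within total variation $1/2$. For weights $w_k\ge0$ with sum $W$,
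$$
H^2(Q_\omega,Q_{\omega'})\ge c\min\Big\{1,\sum_kw_k\mathbf 1(\omega_k\ne\omega'_k)\Big\}.
$$
Replace the estimate by the nearest $Q_{\widehat\omega}$, which at most doubles its Hellinger error. Under uniform $\omega$, each sign is wrong with probability at least $1/4$. Also $\min(1,x)\ge(x/W)\min(1,W)$ on $[0,W]$. The risk is therefore at least $c\min(1,W)$.

*Step 3: the scales.* Let $\chi_0$ be the unit-norm multiple of $\exp\{-1/(1-x^2)\}$ on $(-1,1)$. The density $\chi_0^2$ lies in both classes. Use it with $\sigma_{1,i}=1+c\,\omega_i\sqrt{p_1/N}$ and all other scales equal to one. Flipping a sign changes each entry of one slice by $H^2\asymp c^2p_1/N$. For small $c$, Step 2 applies with $W\asymp|\mathcal T_0|p_1/N\asymp p_{\max}/n$.

*Step 4: a family of noise densities.* Set all scales to one. Fix a nonzero smooth $g$, supported in $(0,1)$, whose moments of orders 0, 1 and 2 vanish. Define a base density $\psi_0$ and an interval $J$ as follows.

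- For $\Psi_{s,q}$, let $\chi_1\ge0$ be smooth, even, of unit norm, supported in $1\le|x|\le4$, and equal to a positive constant on $[2,3]$. For small $m>0$ put $R=m^{-1/q}$, $J=[2R,3R]$ and $\psi_0=(1-m)\chi_0^2+(m/R)\chi_1^2(\cdot/R)$.
- For $\Psi^{\rm uni}_q$, put $\psi_0=\chi_0^2$, $J=[1/4,1/2]$ and $m=R=1$.

In both cases $\psi_0\asymp m/R$ on $J$. Place $M\asymp R/b$ disjoint cells $J_k=[x_k,x_k+b)$ in $J$. For $\gamma\le1$ and a small constant $c_2$, set
$$
\psi_\omega=\psi_0+\sum_k\omega_kh_k,\qquad h_k(x)=c_2\gamma\frac mR\,g\Big(\frac{x-x_k}b\Big).\tag{EC.3}
$$
These densities have mean zero and a common variance. Each differing sign contributes order $\eta:=\gamma^2mb/R$ to $H^2(\psi_\omega,\psi_{\omega'})$.

In the first case the $q$th moment is bounded. In both cases, for each fixed $l\ge1$,
$$
\|(\sqrt{\psi_\omega})^{(l)}\|^2\le C(1+\gamma^2mb^{-2l}).\tag{EC.4}
$$
The first family thus lies in $\Psi_{s,q}$ if $\gamma^2m\le b^{2s}$. In the second case $\psi_0'\le-c$ on $J$, so the family lies in $\Psi^{\rm uni}_q$ if $\gamma\le b$.

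*Step 5: calibration.* Take $\gamma=1$ and $m=b^{2s}$ in the first case, and $\gamma=b$ in the second. Either way $\eta=(\gamma^2m)^{1+\zeta}$. Choose $b$ so that $N\eta$ is a small constant. Step 2 then applies with
$$
W\asymp pM\eta\asymp p\gamma^2m\asymp pN^{-1/(1+\zeta)}=(p^\zeta/n)^{1/(1+\zeta)}.
$$
Together with Step 3, this proves the lower bound. $\square$

## EC.5. Proof of Theorem 4.2

Use the family (EC.3) with $b=\kappa/\sqrt p$ and $\gamma^2m=b^2$, where $\kappa\to\infty$. For $\Psi^{\rm uni}_q$ take $\gamma=b$. For $\Psi_{1,q}$ take $\gamma=\kappa^{-2}$ and $m=\kappa^6/p$. The family lies in the required class, and $\eta=b^3/R$. Since $n=o(p^\zeta)$, we can let $\kappa$ grow so slowly that
$$
N\eta\to0,\qquad\kappa^4/M\to0,\qquad\gamma\kappa\to0,\qquad b\le\gamma,\tag{EC.5}
$$
and also $m\to0$ for $\Psi_{1,q}$. All estimates in Steps 1 and 2 are uniform in $\omega$.

*Step 1: the likelihood is locally Gaussian.* Let $\ell_\omega=-\psi'_\omega/\psi_\omega$. The Fisher information of $\psi_\omega$ equals $\mathcal I+O(\gamma)$, where
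$$
\mathcal I=\int\frac{\psi_0'^2}{\psi_0}+\sum_k\int\frac{h_k'^2}{\psi_0}\asymp1.
$$
To see this, use $|h_k|\le C\gamma\psi_0$ and integrate the cross term by parts.

On $J$ we have $|\ell_\omega|\le C\gamma/b=o(\sqrt p)$. Elsewhere the score is that of the fixed density $\chi_0^2$, apart from a region that contributes $O(m/R^2)=o(1)$ to the information. Hence $\mathbb E[\ell_\omega^2\mathbf 1\{|\ell_\omega|>c\sqrt p\}]\to0$ for every $c>0$. By (EC.4) with $l=2$, for $|t|\le C/\sqrt p$,
$$
\|\sqrt{\psi_\omega}(\cdot-t)-\sqrt{\psi_\omega}+t(\sqrt{\psi_\omega})'\|\le Ct^2/b=o(|t|).
$$

We now follow Le Cam's argument (van der Vaart 1998, Theorem 7.2). Fix $v\in\mathbb R^r$, and put $t_j=a_j^\top v$ and $V_j=2\{\sqrt{\psi_\omega(\varepsilon_j-t_j)/\psi_\omega(\varepsilon_j)}-1\}$. With sums over $\mathcal C$, the last display gives
$$
\sum\mathbb E\{V_j-t_j\ell_\omega(\varepsilon_j)\}^2\to0,\qquad\sum\mathbb EV_j=-\tfrac14\mathcal Iv^\top\Gamma v+o(1).
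$$
The Lindeberg condition above gives $\max|V_j|=o_P(1)$ and $\sum V_j^2=\mathcal Iv^\top\Gamma v+o_P(1)$. Therefore $\Lambda(v)=\prod_{\mathcal C}(1+V_j/2)^2$ satisfies
$$
\Lambda(v)=\Lambda_0(v)+o_P(1),\qquad\Lambda_0(v)=\exp(v^\top S-\tfrac12\mathcal Iv^\top\Gamma v).
$$
Here $S=\sum_{\mathcal C}a_j\ell_\omega(\varepsilon_j)$ is asymptotically $\mathcal N(0,\mathcal I\Gamma)$.

*Step 2: the conditional law of the average.* Let $f'$ be drawn from the flat posterior. The density of $v=\sqrt p(f'-f)$ is proportional to $\Lambda(v)$, and $v$ is tight by (EC.2). Since $\mathbb E\Lambda\le1$, for every $B$,
$$
\mathbb E|\Lambda-\Lambda_0\wedge B|\le1-\mathbb E(\Lambda_0\wedge B)+2\mathbb E(\Lambda_0\wedge B-\Lambda)_+.
$$
The right side vanishes as $p\to\infty$ and then $B\to\infty$. By Fubini's theorem and tightness of $S$, the integral of $|\Lambda-\Lambda_0|$ over any fixed ball is $o_P(1)$. With tightness of $v$, the flat posterior is thus within $o_P(1)$ of $\mathcal N\{(\mathcal I\Gamma)^{-1}S,(\mathcal I\Gamma)^{-1}\}$ in total variation. By Step 2 of Section EC.2, so is the true posterior.

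The noise has variance of order one and is bounded by $4R=o(\sqrt p)$. For $\Psi_{1,q}$ this uses $q\ge2$. Its average over $\mathcal T$ therefore obeys the central limit theorem.

Put $u=\sqrt p\,\bar a$. The conditional coverage of an interval with endpoints $U_1\le U_2$ is then
$$
\Phi\Big(\frac{z_2-Z}{\sigma_*}\Big)-\Phi\Big(\frac{z_1-Z}{\sigma_*}\Big)+o_P(1),\qquad Z=\sum_{\mathcal C}c_j\ell_\omega(\varepsilon_j).\tag{EC.6}
$$
Here $\Phi$ is the standard normal distribution function, $z_i=\sqrt p(U_i-u^\top f)$ and $c_j=u^\top(\mathcal I\Gamma)^{-1}a_j$. The number $\sigma_*\asymp1$ does not depend on $\omega$. Also $|c_j|\le C/\sqrt p$ and $\sum c_j^2\asymp1$.

*Step 3: the data do not determine $Z$.* Draw $\omega$ uniformly. Let $\mathcal G$ be generated by all the cores, all the training noise, and the noise of the analysis tensor on $\mathcal C$. The endpoints $z_1,z_2$ are $\mathcal G$-measurable.

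The likelihood of $\omega$ factors over cells, so the signs are independent given $\mathcal G$. Their conditional means are $\mu_k=\tanh(T_k+T_k')$. Here $T_k$ and $T_k'$ are half the log-likelihood ratios for cell $k$, from the training sample and from the analysis tensor respectively.

On $J_k$ let $\ell_\pm$ be the score of $\psi_0\pm h_k$, and put
$$
d=\frac{\ell_+-\ell_-}2=-\frac{\psi_0h_k'-\psi_0'h_k}{\psi_0^2-h_k^2},\qquad W_k=\sum_{\mathcal C}c_jd(\varepsilon_j)\mathbf 1\{\varepsilon_j\in J_k\}.
$$
Then $Z=Z_0+\sum_k\omega_kW_k$, where $Z_0$ and the $W_k$ are $\mathcal G$-measurable.

We have $|d|\le C\gamma/b$ and $\int_{J_k}d^2\psi_\omega\asymp\eta/b^2\asymp1/M$. The integrals $\int_{J_k}\ell_\pm(\psi_0\pm h_k)$ are equal, so
$$
\Big|\int_{J_k}d\,\psi_\omega\Big|\le\max_\pm\int|\ell_\pm h_k|\le Cb/M.
$$
For each fixed $\omega$, it follows that
$$
|\mathbb EW_k|\le\frac{C\kappa}M,\qquad\mathbb EW_k^2\asymp\frac1M,\qquad\mathbb EW_k^4\le C\Big(\frac1{M^2}+\frac{\gamma^2}{\kappa^2M}\Big).
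$$
Hence $\max_k|W_k|=o_P(1)$.

The vector $(W_k)$ is a sum of independent vectors of norm at most $C\gamma/\kappa$, and its mean square norm is of order one. Expanding the fourth power of its norm gives $\mathbb E(\sum_kW_k^2)^2\le C$. By the Paley–Zygmund inequality, $\sum_kW_k^2\ge c$ with probability at least $c$.

Each summand of $T_k$ or $T_k'$ is bounded by $C\gamma$ and has mean and variance $O(\eta)$. By (EC.5), $\max_k\mathbb ET_k^2\to0$. Given $\omega$, the variables $T_k$ and $W_k$ are independent, so $\sum_kW_k^2T_k^2=o_P(1)$. Since $p\eta\asymp\kappa^2/M$, we also have
$$
\sum_k\mathbb ET_k'^4\le CM\{(p\eta)^2+\gamma^2p\eta\}\to0.
$$
Using $|\mu_k|\le|T_k|+|T_k'|$, we conclude that $\sum_kW_k^2\mu_k^2=o_P(1)$.

Consequently $\operatorname{Var}(Z\mid\mathcal G)=\sum_kW_k^2(1-\mu_k^2)\ge c$ on a $\mathcal G$-measurable event of probability at least $c$. On that event the Berry–Esseen theorem shows that every interval of length $l$ contains $Z$ with conditional probability at most $Cl+o_P(1)$.

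*Step 4: conclusion.* Consider the set of $z$ at which $\Phi(z_2-z)-\Phi(z_1-z)$ is within $\epsilon$ of $1-\alpha$. The function is unimodal, so this set is a union of at most two intervals. Their lengths tend to zero with $\epsilon$, uniformly over $-\infty\le z_1\le z_2\le\infty$. Otherwise, translation and passage to a subsequence would give a function of the same form equal to $1-\alpha$ on an interval. This is impossible, because such functions are analytic and the only constant ones are 0 and 1.

Fix $\epsilon$ small. By Step 3 and (EC.6), the coverage error exceeds $\epsilon/2$ with probability bounded away from zero. This holds on average over $\omega$, and hence for some $\omega$. $\square$

## EC.6. Proof of Theorem 4.3

We argue along an arbitrary sequence of admissible parameters.

*Step 1: loadings.* Put $\mu_j=\sqrt p\,a_j^\top f$ and $q'=\min(q,4)$. Differentiating $\mathbb E\{(\mu+\varepsilon)^2-p\}_+$ in $\mu$ gives
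$$
\big|\mathbb E\min\{(\mu+\varepsilon)^2,p\}-\mu^2-\mathbb E\min(\varepsilon^2,p)\big|\le C(1+|\mu|^5)p^{(1-q')/2}.
$$
Also $\min(x^2,p)^2\le p^{2-q'/2}|x|^{q'}$.

Average the mode-$d$ Gram matrix over the first half of the sample and divide it by $p$. The result equals $A_dS_dA_d^\top+p_d^{-1}\mathbb E\min(\varepsilon^2,p)I+Z_d$. Here $S_d$ is the average mode-$d$ Gram matrix of the cores, so $S_d\succeq cI$ with probability tending to one.

Each off-diagonal entry of $Z_d$ is centered and has variance $O\{1/(Np_d)\}$. The two bounds above control the diagonal. Together they give
$$
p\,\mathbb E\|Z_d\|_F^2\le C\Big(\frac{p_d}n+\frac{p^{2-q'/2}}n+p^{2-q'}\Big)\to0,
$$
because $q'>2$ and $2-q'/2\le1/2+1/q$.

The Davis–Kahan theorem bounds the Frobenius error of the leading eigenvectors, up to rotation, by $2^{3/2}\|Z_d\|_F$ divided by the eigengap (Yu et al. 2015). The procedure is invariant under these rotations. We may therefore assume
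$$
p\|\widehat A-A\|_F^2=o_P(1).\tag{EC.7}
$$
In particular, $\widehat A$ satisfies condition 1 with $2L$ with probability tending to one. Since $q>2$, the law of large numbers gives $\widehat v-\operatorname{Var}(\varepsilon)=o_P(1)$. We condition on $\widehat A$ and $\widehat v$ below.

*Step 2: the blur is Gaussian.* Each recorded value has the form $y_l=\varepsilon_l+\delta B_l$. The $\varepsilon_l$ are the treated-region noise values, and they are independent of all the $B_l$.

The term $\delta B_l$ has three parts. The first is the error due to $\widehat A$, whose mean square over entries is $o_P(1/p)$ by (EC.7). The second is $-\widehat a_j^\top\widehat\Gamma^{-1}\sum_{i\in\mathcal C}\widehat a_i\varepsilon_i$. The third is the added Gaussian noise.

By Lyapunov's theorem, $\sum_{\mathcal C}\widehat a_i\varepsilon_i$ can be coupled to a Gaussian vector of the same covariance with mean square error $o(1)$. Make this replacement, drop the first part, and replace $\widehat v$ by the true variance. These changes alter the $B_l$ by $o_P(1)$ in mean square. The resulting variables are standard normal, and they are independent across tensors.

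The empirical law $G$ of the $B_l$ therefore converges in probability to $\mathcal N(0,1)$ in 2-Wasserstein distance. Since $\Xi$ is a Schwartz function,
$$
\int(1+t^2)|\Xi(t-x)-\Xi(t-x')|\,dt\le C_\tau(1+x^2+x'^2)\min(1,|x-x'|).
$$
Hence $J=\Xi*G$ converges to $\tau^{-1}\varrho(\cdot/\tau)$ in this weighted $L^1$ norm. It follows that
$$
\int J=1,\qquad\int|tJ(t)|\,dt\le C\tau+o_P(1),\qquad\int t^2|J(t)|\,dt\le C\tau^2+o_P(1).\tag{EC.8}
$$

*Step 3: the noise density.* Put $u=\sqrt\psi$ and $U_t(x)=u(x-\delta t)-u(x)$, so that $\|U_t\|\le L\delta|t|$. Given the $B_l$, the mean of $\widetilde\psi(x)$ is $\int\psi(x-\delta t)J(t)\,dt$. Thus $\widetilde\psi-\psi=g_1+g_2+g_3$, where
$$
g_1=2u\int U_tJ(t)\,dt,\qquad g_2=\int U_t^2J(t)\,dt,
$$
and $g_3$ is conditionally centered.

Let $R=(p/\tau^2)^{1/q}$ and $\Omega(g)=\int_{-R}^R\min(|g|,g^2/\psi)$. Then
$$
\int_{-R}^R\Big(\sqrt{\widetilde\psi_+}-u\Big)^2\le\Omega(\widetilde\psi-\psi)\le9\{\Omega(g_1)+\Omega(g_2)+\Omega(g_3)\}.
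$$
Use the quadratic branch of the minimum for $g_1$ and the linear branch for $g_2$. By (EC.8), $\Omega(g_1)+\Omega(g_2)\le C\delta^2\{\tau^2+o_P(1)\}$.

The conditional variance of $g_3(x)$ is at most
$$
\frac1{N'\delta}\int\psi(x-\delta t)(\Xi^2*G)(t)\,dt\le\vartheta\{\psi(x)+w(x)\},\qquad\vartheta=\frac{C_\tau}{N'\delta},
$$
where $w=\int U_t^2\,(\Xi^2*G)(t)\,dt$ has integral $O_P(\delta^2)$. Use the quadratic branch where $w\le\psi$ and the linear branch elsewhere. The Cauchy–Schwarz inequality bounds the conditional mean of $\Omega(g_3)$ by
$$
4R\vartheta+2\Big(R\vartheta\int w\Big)^{1/2}.
$$
This is $o_P(\delta^2)$, because $R\vartheta/\delta^2\le C_\tau p^{1/2+1/q}/n\to0$.

The mass of $\psi$ outside $[-R,R]$ is at most $L\tau^2/p$. Normalization at most doubles the Hellinger error. Binning is a Markov kernel, and it moves $\psi$ by at most $\tau\delta\|u'\|$. Therefore
$$
pH^2(\widehat\psi,\psi)\le C\tau^2+o_P(1).
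$$

*Step 4: generation.* By (2.1) and (EC.7), the parameter $\widehat\theta=(\widehat A,1,\widehat\psi)$ satisfies
$$
H^2(P_{\theta,\pi},P_{\widehat\theta,\pi})\le2pH^2(\widehat\psi,\psi)+2L^2p\|\widehat A-A\|_F^2\,\mathbb E|f|^2\le C\tau^2+o_P(1).
$$
Proposition 3.1, applied with $2L$, gives the same bound for $\mathcal R(\widetilde K_\tau)$. The loss is bounded, so the claim in expectation follows.

Fitting requires only linear algebra and one-dimensional quadrature to inverse-polynomial accuracy. The density $\widehat\psi$ is a histogram with polynomially many bins. Its flat posterior is therefore constant on the cells of an arrangement of polynomially many hyperplanes in $\mathbb R^r$. For fixed $r$, these cells can be enumerated and triangulated in polynomial time, which gives a sampler. $\square$
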